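# Tight Bounds for Total Variation Fair Ad Auctions with Euclidean Similarity Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Chawla, Ilvento and Jagadeesan asked how much utility an advertising platform can keep if similar users must see similar distributions of ads. We answer this question, up to absolute constants, when similarity is Euclidean distance (capped at 1) between feature vectors that the platform sees as users arrive. Suppose that $k\ge2$ advertisers in one category obey the bid ratio constraint $f_l(d)=\left(\frac{1+d}{1-d}\right)^{1/l}$ with $l\ge1$, and let $\xi=\min\{1,l/\ln k\}$. First, we construct a Euclidean instance on which every total variation fair allocation, even an offline one, earns an $O(\sqrt\xi)$ fraction of the unfair optimum. Second, we give an exactly fair online mechanism that earns an $\Omega(\sqrt\xi)$ fraction, in any dimension and for any number of users. Third, we show that the optimum falls to $\Theta(\xi)$ if the mechanism must be oblivious either to the metric or to the history. Our constants are not optimized, and we do not claim that the online mechanism is truthful or computationally efficient.

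## 1 Introduction

An ad auction can treat two nearly identical people very differently even when no advertiser does. If Alice and Bob attract almost the same bids, a small difference can still decide which of them sees a good job offer. Chawla, Ilvento and Jagadeesan [4] proposed *total variation fairness* to rule this out. It requires that, for every set of ads, the chances that Alice and Bob see an ad from the set differ by at most the distance between the two users. They measure a mechanism by its *fair value*, the fraction of the unconstrained optimum that it retains.

Their proportional allocation mechanism guarantees a fair value of about $k^{-1/l}$, where $k$ is the number of advertisers and $l$ measures how tightly bids on similar users must agree. It looks at neither the similarity metric nor the earlier users. Their impossibility results for general mechanisms use uniform metrics and do not tend to zero as $k$ grows. They leave this gap open and suggest that oblivious settings may admit stronger impossibility results.

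A platform often knows something about the metric. In particular, learned fairness metrics are commonly Euclidean distances between transformed feature vectors [12]. The dimension may be large, so Euclidean structure need not obviously help. We show that **Euclidean structure improves the optimal fair value quadratically, in arbitrarily high dimension, but only for mechanisms that use both the metric and the history.**

### Our Contributions

Fix $k\ge2$ and $l\ge1$, assume the bid ratio constraint $f_l$, and put $\xi=\min\{1,l/\ln k\}$. We obtain the following optimal worst-case fair values under total variation fairness.

| Metrics | Mechanisms | Optimal fair value |
|---|---|---|
| Euclidean | offline | $\Theta(\sqrt\xi)$ |
| Euclidean | online, feature vectors seen on arrival | $\Theta(\sqrt\xi)$ |
| Euclidean | metric-oblivious | $\Theta(\xi)$ |
| Euclidean | history-oblivious | $\Theta(\xi)$ |
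| arbitrary | online or offline | $\Theta(\xi)$ |

**A tight bound for Euclidean metrics.** Our main result is the second row. The hard instance is a hypercube whose coordinates have geometrically increasing weights. The matching mechanism has to commit to each allocation before it knows where later users will lie, and it has to be fair at arbitrarily small distances. We first construct allocations that are approximately fair at one scale, and then correct them online to be exactly fair at every scale. Fairness holds for all bids. The bid ratio constraint is needed only for the utility guarantee.

**The cost of obliviousness.** The same hypercube gives the upper bounds in the last three rows. Either form of obliviousness, on its own, forfeits the entire benefit of Euclidean geometry.

These are statements about orders of growth. The constant in our online guarantee is very small, and we claim neither monotonicity nor polynomial running time for that mechanism.

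### Outline for the rest of the paper

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 contains the Euclidean bounds, and Section 5 treats oblivious mechanisms and general metrics. Section 6 extends the mechanism to several categories, and Section 7 lists open questions. All proofs are in the Appendix.

## 2 Related Work

Individual fairness is due to Dwork et al. [6], and our model is that of [4]. Chawla and Jagadeesan [5] achieve a fair value independent of $k$ under the weaker requirement that each single ad be allocated fairly. They show a gap between that requirement and total variation fairness for some parameters, and remark that a constant approximation under the latter appears difficult. Theorem 4.3 shows that it is impossible for fixed $l$, even on Euclidean instances. Chawla, Rezvan and Sauerberg [3] extend these mechanisms to several slots.

The closest quantitative results are those of Epasto et al. [7]. They show that the best $\ell_\infty$-to-$\ell_1$ Lipschitz constant of a soft-max on $k$ inputs with additive error $\delta$ is $\Theta(\log k/\delta)$. Applying such a rule to logarithmic bids and mixing with the uniform allocation gives fair value $\Omega(\xi)$. We regard this as the known baseline and record a version in Proposition 5.2. Their lower bound concerns additive error for rules that see only the current input, and it does not directly bound the fair value.

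Euclidean geometry can also be exploited through random partitions. Their loss is of order $\sqrt N$ in dimension $N$ [2], and $\sqrt{\log n}$ for $n$ known points after dimension reduction. Our guarantee depends on neither parameter.

We borrow several ideas. Ball's notion of Markov type [1] suggested the square root, although it does not appear in the proofs. Lemma 4.7 adapts the minimax proof of Kirszbraun's theorem [9, 11]. Lemma A.1 uses the standard stability argument for strongly convex minimization, together with a version of Glaeser's inequality [8]. Exponential perturbations are used to limit the number of near-winners, as in Miller, Peng and Xu [10].

## 3 Advertising and Fairness Models

The users in a finite set $U$ arrive one at a time. Advertiser $i\in[k]$ bids $b_u^i\ge0$ on user $u$, and the mechanism chooses probabilities $p_u^i\ge0$ with $\sum_ip_u^i\le1$. An *online* mechanism fixes $p_u$ before it sees later users, while an *offline* one sees the whole instance. The **fair value** of an allocation is
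$$\frac{\sum_u\sum_i p_u^ib_u^i}{\sum_u\max_i b_u^i},$$
and that of a mechanism is its worst case over the instances under consideration.

### 3.1 Fairness of allocation and of bids

Write $\mathrm{TV}(p,p')=\max_S|p(S)-p'(S)|$. Then $\|p-p'\|_1\le2\,\mathrm{TV}(p,p')$, with equality for probability vectors. Similarity is given by a pseudometric $\mathbf d$ on $U$ with values in $[0,1]$.

**Definition 3.1** ([4]). An allocation is **total variation fair**, or simply *fair*, if $\mathrm{TV}(p_u,p_v)\le\mathbf d(u,v)$ for all $u,v$. The bids **satisfy $f_l$** if $b_u^i\le f_l(\mathbf d(u,v))\,b_v^i$ for all $i$ whenever $\mathbf d(u,v)<1$, where $f_l(d)=\left(\frac{1+d}{1-d}\right)^{1/l}$.

Throughout, $k\ge2$, $l\ge1$ and $\xi=\min\{1,l/\ln k\}$.

### 3.2 Euclidean metrics and obliviousness

**Definition 3.2.** An instance is **Euclidean** if each user has a feature vector $z_u$ in a Euclidean space, of any dimension, and $\mathbf d(u,v)=\min\{1,\|z_u-z_v\|\}$. An online mechanism learns $z_u$ and $b_u$ when $u$ arrives.

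**Definition 3.3.** A mechanism is **metric-oblivious** if its output depends only on the sequence of bid vectors, possibly including future ones. It is **history-oblivious** if $p_u=P(z_u,b_u)$ for a fixed function $P$.

## 4 Intra-category fairness under Euclidean metrics

Section 4.1 gives an instance that limits every fair allocation. Section 4.2 gives an online mechanism that meets this limit up to a constant factor.

### 4.1 Upper bounds on fair value using weighted hypercubes

On an ordinary hypercube, making a typical bid negligible forces bids to change quickly along edges, which loses a logarithmic factor. We avoid this loss by using blocks of several sizes.

**Example 4.1.** Let $D=2^J$ be the largest power of two with $2^{2D-1}\le k$, so that $D>\frac14\log_2k$. Split $2D-1$ coordinates into blocks $j=0,\dots,J$ of sizes $D_j=D/2^j$. For $u,v\in\{\pm1\}^{2D-1}$, let $h_j(u,v)$ count their disagreements in block $j$, and set
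$$w(u,v)=\sum_{j=0}^J\frac{h_j(u,v)}{D_j}.$$
There is one user and one advertiser for each point of the cube. Advertiser $\theta$ bids $b_u^\theta=256^{-w(u,\theta)}$ on user $u$, and any remaining advertisers bid zero. The highest bid on every user is $1$. By the triangle inequality,
$$b_u^i\le e^{6w(u,v)}\,b_v^i\qquad\text{for all }i,u,v. \tag{1}$$

**Lemma 4.2.** *In Example 4.1, suppose that $\mathrm{TV}(p_u,p_v)\le2^j\delta$ whenever $u$ and $v$ differ in exactly one coordinate and that coordinate lies in block $j$. Then the fair value of $p$ is at most $8\delta+9/D$.*

The bids of Example 4.1 are compatible with a Euclidean metric in which the shortest edges have length $O(\sqrt{l/D})$. This gives the following bound.

**Theorem 4.3.** *For every $k\ge2$ and $l\ge1$, there is a Euclidean instance with bids satisfying $f_l$ on which every fair allocation has fair value at most $58\sqrt\xi$.*

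### 4.2 An online mechanism for Euclidean metrics

Our mechanism needs a bound on bid ratios at only one distance.

**Theorem 4.4.** *There is an absolute constant $c>0$ such that, for all $k\ge2$, $d_0\in(0,1)$ and $\alpha\ge1$, Mechanism 1 below is online, allocates total probability one to every user, and is fair on every Euclidean instance. If in addition $b_u^i\le\alpha b_v^i$ for all $i$ whenever $\mathbf d(u,v)\le d_0$, then every user $u$ satisfies*
$$\sum_ip_u^ib_u^i\ \ge\ \frac{c\,d_0}{\alpha^2\sqrt{1+\ln\alpha\,\ln k}}\ \max_ib_u^i .$$

Taking $d_0=1/2$ and $\alpha=f_l(1/2)=3^{1/l}\le3$, and combining with Theorem 4.3, gives our main result.

**Corollary 4.5.** *For $k\ge2$ and $l\ge1$, on Euclidean instances with bids satisfying $f_l$, the optimal fair value is $\Theta(\sqrt\xi)$ for both online and offline fair mechanisms.*

The mechanism rests on two geometric lemmas. Fix $\varepsilon=1/100$.

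#### Approximate fairness at one scale

Suppose that each user carries one of $K$ colors. The first lemma lets every user borrow the color of a nearby user, in such a way that very close users borrow almost the same distribution of colors.

**Lemma 4.6.** *Let $K\ge3$ and $R>0$. Euclidean points $z_1,z_2,\dots$ arrive with colors in $[K]$. One can choose online, for each $t$, a distribution $\mu_t$ on $\{1,\dots,t\}$ such that:*

1. *$\Pr_{s\sim\mu_t}\left[\|z_s-z_t\|>R\right]\le\varepsilon$;*
2. *if $\|z_t-z_{t'}\|\le\varepsilon^3R/\sqrt{\ln K}$, then the color distributions induced by $\mu_t$ and $\mu_{t'}$ are within total variation distance $2\varepsilon$.*

If all points were known in advance, we could solve an entropy-regularized problem that also penalizes the displacement of the *mean* borrowed point. Online, two close users may have seen very different sets of points. Each user therefore solves this problem on a random prefix of the arrivals. The main step shows that the prefixes of close users can be coupled so that, with high probability, their solutions nearly agree.

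#### Exact fairness at all scales

The second lemma smooths any bounded vector-valued function online, using only local averages.

**Lemma 4.7.** *Let $\rho>0$. Euclidean points $z_1,z_2,\dots$ arrive with vectors $g_t\in\mathbb R^k$ of norm at most $1$. One can choose online, for each $t$, a distribution $\nu_t$ on $\{1,\dots,t\}$ such that, with $x_t=\mathbb E_{s\sim\nu_t}\,g_s$,*
$$\mathbb E_{s\sim\nu_t}\|z_s-z_t\|^2\le4\rho^2\qquad\text{and}\qquad\|x_t-x_{t'}\|\le\frac{10}{\rho}\|z_t-z_{t'}\|\quad\text{for all }t,t'.$$

#### The mechanism

Coloring each user by its highest bidder would require $K=k$ colors and would lose the dependence on $l$. We instead perturb the bids so that few advertisers can win near any given user, and then hash the winners.

**Mechanism 1.** Set
$$\gamma=\ln\frac k\varepsilon,\quad A=\alpha^{2\gamma},\quad K=\left\lceil \frac{A^2}{\varepsilon^3}\right\rceil,\quad R=\frac{d_0}2,\quad r_0=\frac{\varepsilon^3R}{\sqrt{\ln K}},\quad\rho=\frac{r_0}{20},\quad\tau=\frac{\rho}{20}.$$
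Treat an all-zero bid vector as the all-ones vector. When user $u$ arrives:

1. Let $q_u$ be the law of the output of the following experiment.
   - For each advertiser $i$, draw a mean-one exponential variable $E_i$ and a uniform color $\chi(i)\in[K]$, all independently.
   - For each user $v$ seen so far, including $u$, let $a(v)$ be the advertiser maximizing $(b_v^i)^\gamma/E_i$. Give $v$ the color $\chi(a(v))$.
   - Sample $v$ from the distribution $\mu_u$ of Lemma 4.6, and output $a(v)$.
2. Pass $z_u$ and $g_u=\sqrt{q_u}$ (taken coordinatewise) to the procedure of Lemma 4.7, obtaining $x_u$.
3. Allocate $p_u^i=\tau\,(x_u^i)^2+\left(1-\tau\|x_u\|^2\right)/k$.

The vector $q_u$ averages over all the randomness in the experiment. It is therefore a deterministic function of the data seen so far.

**Lemma 4.8.** *Assume the bid condition of Theorem 4.4, and let $\mathrm{Top}(u)=\{i:b_u^i\ge\max_jb_u^j/(e\alpha^2)\}$. Then $q_u(\mathrm{Top}(u))\ge1-4\varepsilon$. Moreover, $\mathrm{TV}(q_u,q_{u'})\le7\varepsilon$ whenever $\|z_u-z_{u'}\|\le r_0$.*

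Since $q_u$ is nearly constant at scale $r_0$, the smoothing in step 2 leaves a constant amount of mass on high bids. Step 3 scales the result down until it is fair.

## 5 Oblivious mechanisms

Mechanism 1 uses the feature vectors and remembers earlier users. Both are necessary for its guarantee, and so is some restriction on the metric.

**Theorem 5.1.** *Let $k\ge2$ and $l\ge1$.*

1. *Suppose that a metric-oblivious or history-oblivious mechanism is fair on all Euclidean instances with bids satisfying $f_l$. Then its fair value on these instances is at most $228\,\xi$.*
2. *There is an instance with a general metric and bids satisfying $f_l$ on which every fair allocation has fair value at most $228\,\xi$.*

A diluted form of proportional allocation matches these bounds.

**Proposition 5.2.** *For $k\ge2$ and $l\ge1$, there is an online mechanism that is both metric-oblivious and history-oblivious, is fair for every metric under which the bids satisfy $f_l$, and has fair value at least $\xi/(2e)$.*

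## 6 Compositional fairness

In the multi-category model of [4], the advertisers are partitioned into categories, each with its own metric, and each user $u$ names a preferred set $S_u$ of categories. *Compositional fairness* has two requirements. No other user may receive more total probability on $S_u$ than $u$ does. Within each category, the conditional allocations must be fair. Mechanism 1 can replace proportional allocation in the composition of [4].

**Corollary 6.1.** *Suppose that there are $k\ge2$ advertisers in total, that every category is Euclidean with bids satisfying $f_l$ for the same $l\ge1$, and that $|S_u|\le C$ for all $u$. Then an online mechanism achieves compositional fairness with fair value $\Omega(\sqrt\xi/(C+1))$.*

## 7 Future work

- *Incentives.* A bid affects later allocations in Mechanism 1, and Theorem 5.1 shows that some dependence on history is unavoidable. Can a truthful mechanism achieve $\Omega(\sqrt\xi)$?
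- *Other norms.* The instance in Theorem 5.1(2) uses a capped $\ell_1$ metric. Is the optimal fair value $\Theta(\xi^{1/p})$ for features in $\ell_p$ with $1<p<2$?
- *Constants and memory.* Mechanism 1 stores every past user, and its guarantee overtakes Proposition 5.2 only for extremely large $k$. A simpler mechanism with a moderate constant would be useful.

## A Proofs for Section 4

For probability vectors, write $\mathrm{hel}(\pi,\pi')=\|\sqrt\pi-\sqrt{\pi'}\|$. We use the standard inequalities
$$\mathrm{TV}\le\mathrm{hel},\qquad\mathrm{hel}^2\le2\,\mathrm{TV},\qquad\mathrm{hel}^2\le\mathrm{KL}.$$
Let $\Delta_t$ be the set of distributions on $\{1,\dots,t\}$, so that $\Delta_s\subseteq\Delta_t$ for $s\le t$.

### A.1 Proofs for Section 4.1

**Proof of Lemma 4.2.** Give each pair $(u,\theta)$ of cube points the mass $p_u^\theta/|U|$. Write $\mathbb E$ for integration against this measure, whose total mass is at most $1$. The fair value is $\mathbb E\,b_u^\theta$. Define
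$$Y_j=\frac1{D_j}\sum_{a\in\text{block }j}u_a\theta_a=1-\frac{2h_j(u,\theta)}{D_j}.$$
Let $a\ne a'$ lie in block $j$, and let $u^{(a)}$ be $u$ with coordinate $a$ flipped. Pairing $u$ with $u^{(a)}$ gives
$$\mathbb E[u_a\theta_au_{a'}\theta_{a'}]=\frac1{2|U|}\sum_{u,\theta}\left(p_u^\theta-p_{u^{(a)}}^\theta\right)u_a\theta_au_{a'}\theta_{a'}\le2^j\delta .$$
The diagonal terms contribute at most $1/D_j$ to $\mathbb E\,Y_j^2$, so $\mathbb E\,Y_j^2\le2^j(\delta+1/D)$. The event $Y_j>1/2$ therefore has mass at most $4\cdot2^j(\delta+1/D)$.

Each block with $Y_j\le1/2$ contributes at least $1/4$ to $w(u,\theta)$. If $j$ is the first index with $Y_j>1/2$, it follows that $b_u^\theta\le4^{-j}$. If there is no such index, then $b_u^\theta\le4^{-J-1}\le1/D$. Hence
$$\mathbb E\,b_u^\theta\le\sum_{j=0}^J4^{-j}\cdot4\cdot2^j\left(\delta+\frac1D\right)+\frac1D\le8\delta+\frac9D.\qquad\blacksquare$$

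**Proof of Theorem 4.3.** We use Example 4.1. For each coordinate in block $j$, represent its two signs by unit vectors in $\mathbb R^2$ with inner product $e^{-6l/D_j}$. Let $z_u$ be $2^{-1/2}$ times the tensor product of the vectors representing the coordinates of $u$. Then
$$\mathbf d(u,v)^2=\|z_u-z_v\|^2=1-e^{-6l\,w(u,v)}.$$
For $d=\mathbf d(u,v)$ we have $f_l(d)^l=(1+d)^2/(1-d^2)\ge e^{6l\,w(u,v)}$. By (1), the bids satisfy $f_l$.

An edge in block $j$ has length at most $\sqrt{6l/D_j}\le2^j\sqrt{6l/D}$. By Lemma 4.2, a fair allocation has fair value at most
$$8\sqrt{6l/D}+9/D\le29\sqrt{l/D}\le58\sqrt{l/\ln k}.$$
The fair value is also at most $1$, so it is at most $58\sqrt\xi$. $\blacksquare$

### A.2 Proof of Lemma 4.6

Put $\Lambda=\ln K\ge1$, and rescale the points to $y_t=\sqrt{2/\varepsilon}\;z_t/R$. For a distribution $\mu$ on indices, let $m(\mu)=\sum_s\mu(s)y_s$, and let $\pi(\mu)$ be its color distribution. With $H$ denoting entropy in nats, define
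$$\Phi(\mu,y)=\sum_s\mu(s)\|y_s-y\|^2+\|m(\mu)-y\|^2+\left(1-\frac{H(\pi(\mu))}\Lambda\right).$$
All three terms are nonnegative and convex in $\mu$. Also,
$$\Phi(\mu,y)=2\|y\|^2-4\langle m(\mu),y\rangle+(\text{a function of }\mu). \tag{2}$$

Let $G_t(y)=\min_{\mu\in\Delta_t}\Phi(\mu,y)$. Let $\mu_t^y$ be the minimizer of least Euclidean norm, with mean $m_t^y$ and color distribution $\pi_t^y$. The value $G_t(y)$ is nonincreasing in $t$. The point mass at $t$ shows that $G_t(y_t)\le1$. Finally, let $\bar G_t=\min\{2,\max\{1,G_t\}\}$, and set $\bar G_0=2$.

**Lemma A.1.** *For $1\le s\le t$ and all $y,y'$:*

*(a) $\mathrm{hel}(\pi_t^y,\pi_t^{y'})\le\sqrt\Lambda\,\|y-y'\|$;*

*(b) $\|m_s^y-m_t^y\|^2+\mathrm{hel}(\pi_s^y,\pi_t^y)^2/\Lambda\le G_s(y)-G_t(y)$;*

*(c) $\sqrt{G_s-G_t}$ is $2$-Lipschitz;*

*(d) $\bar G_t$ is $4$-Lipschitz.*

**Proof.** Let $\mu\in\Delta_t$. The one-sided derivative of $\Phi(\cdot,y)$ at $\mu_t^y$ toward $\mu$ is nonnegative. In particular, the support of $\pi(\mu)$ lies in that of $\pi_t^y$, since otherwise this derivative would be $-\infty$. The difference $\Phi(\mu,y)-G_t(y)$ equals this derivative plus $\|m(\mu)-m_t^y\|^2+\mathrm{KL}(\pi(\mu)\,\|\,\pi_t^y)/\Lambda$. Therefore
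$$\Phi(\mu,y)\ge G_t(y)+\|m(\mu)-m_t^y\|^2+\mathrm{hel}(\pi(\mu),\pi_t^y)^2/\Lambda. \tag{3}$$
Taking $\mu=\mu_s^y$ proves (b).

Write $r=\|y-y'\|$ and $a=\|m_t^y-m_t^{y'}\|$. Apply (3) to $\mu_t^{y'}$ at $y$ and to $\mu_t^y$ at $y'$. Adding the two inequalities and using (2) gives
$$2a^2+2\,\mathrm{hel}(\pi_t^y,\pi_t^{y'})^2/\Lambda\le4\langle m_t^y-m_t^{y'},y-y'\rangle\le4ar.$$
Since $2ar-a^2\le r^2$, this proves (a).

For (c), put $\Gamma=G_s-G_t$. Using (2), and then (3) and (b),
$$\begin{aligned}
\Gamma(y')&\le\Phi(\mu_s^y,y')-\Phi(\mu_t^{y'},y')\\
&=\Phi(\mu_s^y,y)-\Phi(\mu_t^{y'},y)-4\langle m_s^y-m_t^{y'},y'-y\rangle\\
&\le\Gamma(y)-a^2+4\left(\sqrt{\Gamma(y)}+a\right)r\\
&\le\left(\sqrt{\Gamma(y)}+2r\right)^2.
\end{aligned}$$
Exchanging $y$ and $y'$ completes (c).

For (d), note that $\sqrt{\Phi(\mu,\cdot)}$ is the Euclidean norm of an affine map whose linear part has norm $\sqrt2$. Thus $\sqrt{G_t}$ is $\sqrt2$-Lipschitz. Clipping it to $[1,\sqrt2]$ and squaring multiplies this constant by at most $2\sqrt2$. $\blacksquare$

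**Proof of Lemma 4.6.** When $y=y_t$ arrives, take $\omega$ uniform in $[1,2]$, and let
$$T=\min\{s:G_s(y)\le\omega\},\qquad\mu_t=\mathbb E_\omega\,\mu_T^y .$$
Since $G_t(y_t)\le1$, we have $T\le t$, so this rule is online. Since $G_T(y)\le2$, we have $\mathbb E_{s\sim\mu_t}\|y_s-y\|^2\le2$. Markov's inequality gives the first assertion.

For the second assertion, let $y'=y_{t'}$, and let $T'$ be its random index. The hypothesis gives
$$r:=\|y-y'\|\le\frac{\sqrt{2\varepsilon}\,\varepsilon^2}{\sqrt\Lambda}\le\frac{\varepsilon^2}{5\sqrt\Lambda}.$$

*Grouping the indices.* Let $N=\lceil\Lambda/\varepsilon^2\rceil$. For $j=1,\dots,N$, form a group from the indices $s$ with $G_s(y)\in\left(1+\frac{j-1}N,\,1+\frac jN\right]$. Form one more group containing only the first index with $G_s(y)\le1$. After discarding empty groups, we have at most $N+1$ disjoint intervals of indices, and $T$ always lies in one of them. By Lemma A.1(a) and (b), any $s,s'$ in the same group satisfy
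$$\mathrm{TV}(\pi_s^y,\pi_{s'}^{y'})\le\mathrm{hel}(\pi_s^y,\pi_{s'}^y)+\mathrm{hel}(\pi_{s'}^y,\pi_{s'}^{y'})\le\varepsilon+\sqrt\Lambda\,r. \tag{4}$$

*Comparing the laws of $T$ and $T'$.* For a group $B=\{s_1+1,\dots,s_2\}$, let $I_B=[\bar G_{s_2}(y),\bar G_{s_1}(y)]$. These intervals lie in $[1,2]$ and have disjoint interiors. Moreover,
$$\Pr[T\in B]=|I_B|,\qquad\Pr[T'\in B]=\bar G_{s_1}(y')-\bar G_{s_2}(y').$$
Call $(\Pr[T\in B]-\Pr[T'\in B])_+$ the *deficit* of $B$, and let $M=(1+4r,\,2-4r)$. There are three kinds of groups.

- Suppose that $I_B\subseteq M$. By (d), all four values of $\bar G$ above lie in $(1,2)$, so $s_1\ge1$ and none of them is clipped. By (c), the deficit is at most $4r\sqrt{|I_B|}$. By Cauchy–Schwarz, these deficits sum to at most $4r\sqrt{N+1}$.
- At most two intervals $I_B$ meet $M$ without being contained in it. By (d), each has deficit at most $8r$.
- The intervals disjoint from $M$ have total length, and hence total deficit, at most $8r$.

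We can therefore couple $T$ and $T'$ to lie in the same group except with probability $4r\sqrt{N+1}+24r$. The two color distributions are $\mathbb E\,\pi_T^y$ and $\mathbb E\,\pi_{T'}^{y'}$. By (4) and $\sqrt{N+1}\le\sqrt\Lambda/\varepsilon+\sqrt2$, their distance is at most
$$\varepsilon+r\left(\sqrt\Lambda+4\sqrt{N+1}+24\right)\le\varepsilon+\frac{r\sqrt\Lambda}{\varepsilon}(4+31\varepsilon)\le2\varepsilon.\qquad\blacksquare$$

### A.3 Proof of Lemma 4.7

Rescale so that $\rho=1$. For a distribution $\nu$ and a point $z$, define
$$F(\nu,z)=\Big(\sum_s\nu(s)g_s,\ \sum_s\nu(s)z_s-z\Big),\qquad Q(\nu,z)=\sum_s\nu(s)\|z_s-z\|^2+\|F(\nu,z)\|^2 .$$
The map $F$ is affine, $Q$ is convex in $\nu$, and $\sqrt{Q(\nu,\cdot)}$ is $\sqrt2$-Lipschitz. Writing $F_t=F(\nu_t,z_t)$, we maintain the invariants
$$Q(\nu_t,z_t)\le4,\qquad\|F_t-F_s\|\le10\|z_t-z_s\|\quad(s<t). \tag{5}$$
They imply the lemma.

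The point mass $\mathbf 1_t$ satisfies $Q(\mathbf 1_t,z_t)\le1$. This settles $t=1$. It also shows that the compact convex set $\mathcal K=\{\nu\in\Delta_t:Q(\nu,z_t)\le4\}$ is nonempty for every $t$.

Let $t>1$. By the minimax theorem, it suffices to find, for each $\lambda\in\Delta_{t-1}$, some $\nu\in\mathcal K$ with
$$\sum_{s<t}\lambda_s\left(\|F(\nu,z_t)-F_s\|^2-100\|z_t-z_s\|^2\right)\le0, \tag{6}$$
since the left side is continuous, convex in $\nu$ and linear in $\lambda$.

Fix $\lambda$. Let $\bar z,\bar\nu,\bar F$ be the $\lambda$-averages of $z_s,\nu_s,F_s$, so that $F(\bar\nu,\bar z)=\bar F$. Put
$$V=\sum_s\lambda_s\|z_s-\bar z\|^2,\qquad W=\sum_s\lambda_s\|F_s-\bar F\|^2 .$$
A variance is half the mean squared pairwise distance, so (5) for the earlier points gives $W\le100V$. Define
$$a=\|z_t-\bar z\|,\qquad\sigma=\sqrt{V-W/100},\qquad\kappa=\sqrt{a^2+\sigma^2}.$$
Then (6) is equivalent to $\|F(\nu,z_t)-\bar F\|\le10\kappa$.

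Let $\zeta_s$ be the second component of $F_s$, and let $\bar\zeta$ be its $\lambda$-average. Expanding the squares gives
$$\begin{aligned}
Q(\bar\nu,\bar z)&=\sum_s\lambda_sQ(\nu_s,z_s)+V+2\sum_s\lambda_s\langle\zeta_s-\bar\zeta,z_s-\bar z\rangle-W\\
&\le4+V+2\sqrt{VW}-W\ \le\ 4+3V-W/2\ \le\ 4+3\sigma^2 .
\end{aligned}$$
Consequently,
$$\beta:=\sqrt{Q(\bar\nu,z_t)}\le2+\sqrt3\,\sigma+\sqrt2\,a\le2+\sqrt5\,\kappa .$$
Also $\|F(\bar\nu,z_t)-\bar F\|=a\le\kappa$. If $\beta\le2$, then $\nu=\bar\nu$ works.

If $\beta>2$, take $\nu=(1-\eta)\bar\nu+\eta\mathbf 1_t$ with $\eta=(\beta^2-4)/(\beta^2-1)$. Convexity gives $Q(\nu,z_t)\le(1-\eta)\beta^2+\eta=4$, so $\nu\in\mathcal K$. Moreover,
$$\|F(\nu,z_t)-F(\bar\nu,z_t)\|\le\eta(\beta+1)=(\beta-2)\frac{\beta+2}{\beta-1}\le4\sqrt5\,\kappa .$$
Since $4\sqrt5+1<10$, this proves (6). $\blacksquare$

### A.4 Analysis of Mechanism 1

**Proof of Lemma 4.8.** Under the bid condition, every user within distance $d_0$ of an all-zero user is also all-zero. The replacement by all-ones vectors therefore preserves the condition, and we may assume that every bid vector is nonzero.

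Write $s_u^i=(b_u^i)^\gamma/E_i$, and define the shortlist
$$L(u)=\{i:\ A\,s_u^i\ge\max_js_u^j\}.$$
If $\|z_u-z_v\|\le d_0$, then for every $j$,
$$s_u^{a(v)}\ge\alpha^{-\gamma}s_v^{a(v)}\ge\alpha^{-\gamma}s_v^j\ge\alpha^{-2\gamma}s_u^j .$$
Thus
$$\|z_u-z_v\|\le d_0\quad\Longrightarrow\quad a(v)\in L(u). \tag{7}$$

Let $i^*$ be a highest bidder on $u$. Call $(E,\chi)$ *good for $u$* if $\chi$ is injective on $L(u)$ and $E_i\ge e^{-\gamma}E_{i^*}$ for all $i$. We claim that this fails with probability at most $3\varepsilon$.

Put $\psi_i=(b_u^i)^\gamma/\sum_j(b_u^j)^\gamma$. A minimum of independent exponentials is exponential, with the rates adding, so
$$\Pr[i\in L(u)]=\frac{A\psi_i}{A\psi_i+1-\psi_i}\le A\psi_i .$$
Hence $\mathbb E|L(u)|\le A$, and $|L(u)|>A/\varepsilon$ has probability at most $\varepsilon$. Given $|L(u)|\le A/\varepsilon$, a color collision within $L(u)$ has probability at most $(A/\varepsilon)^2/K\le\varepsilon$. Finally, each event $E_i<e^{-\gamma}E_{i^*}$ has probability at most $e^{-\gamma}=\varepsilon/k$. This proves the claim.

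Fix $(E,\chi)$ good for $u$. Every $i\in L(u)$ satisfies
$$\left(b_u^i/b_u^{i^*}\right)^\gamma\ge A^{-1}E_i/E_{i^*}\ge(e\alpha^2)^{-\gamma},$$
so $L(u)\subseteq\mathrm{Top}(u)$. By (7) and Lemma 4.6(1), the output lies in $\mathrm{Top}(u)$ with conditional probability at least $1-\varepsilon$. Averaging over $(E,\chi)$ gives the first assertion.

Now let $\|z_u-z_{u'}\|\le r_0$, and again fix $(E,\chi)$ good for $u$. By Lemma 4.6(2), we can couple $v\sim\mu_u$ and $v'\sim\mu_{u'}$ so that $\chi(a(v))=\chi(a(v'))$ except with probability $2\varepsilon$. Except with a further probability $2\varepsilon$, both $z_v$ and $z_{v'}$ lie within $R+r_0\le d_0$ of $z_u$. In that case $a(v)$ and $a(v')$ lie in $L(u)$ by (7), and injectivity forces $a(v)=a(v')$. Averaging over $(E,\chi)$ gives $\mathrm{TV}(q_u,q_{u'})\le3\varepsilon+4\varepsilon$. $\blacksquare$

**Proof of Theorem 4.4.** Every step uses only the data seen so far. Since $\|x_u\|\le1$ and $\tau\le1$, each $p_u$ is a probability vector.

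*Fairness.* By Cauchy–Schwarz and Lemma 4.7,
$$\mathrm{TV}(p_u,p_v)\le\tau\sum_i\left|(x_u^i)^2-(x_v^i)^2\right|\le2\tau\|x_u-x_v\|\le\frac{20\tau}\rho\|z_u-z_v\|=\|z_u-z_v\| .$$
Also $\mathrm{TV}(p_u,p_v)\le1$, so the allocation is fair. This argument makes no assumption about the bids.

*Utility.* For $v\sim\nu_u$, Markov's inequality gives $\Pr[\|z_v-z_u\|>r_0]\le4\rho^2/r_0^2=\varepsilon$. Outside this event, Lemma 4.8 gives $\|g_v-g_u\|^2\le2\,\mathrm{TV}(q_v,q_u)\le14\varepsilon$. In all cases $\|g_v-g_u\|^2\le2$. By Jensen's inequality,
$$\|x_u-g_u\|\le\sqrt{16\varepsilon}=0.4 .$$
The restriction of $g_u$ to $\mathrm{Top}(u)$ has norm at least $\sqrt{0.96}$, so the restriction of $x_u$ has norm greater than $1/2$. Hence $p_u(\mathrm{Top}(u))\ge\tau/4$, and
$$\sum_ip_u^ib_u^i\ge\frac{\tau}{4e\alpha^2}\max_ib_u^i=\frac{\varepsilon^3d_0}{3200\,e\,\alpha^2\sqrt{\ln K}}\max_ib_u^i .$$
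Finally, $\ln K\le4\ln\alpha\,\ln(100k)+\ln(2\cdot10^6)=O(1+\ln\alpha\,\ln k)$. $\blacksquare$

## B Proofs for Section 5

**Proof of Theorem 5.1.** Use the bids of Example 4.1 and the metric
$$\mathbf d'(u,v)=\min\{1,\,3l\,w(u,v)\}.$$
Since $f_l(d)\ge e^{2d/l}$, inequality (1) shows that the bids satisfy $f_l$ under $\mathbf d'$. An edge in block $j$ has length at most $2^j\cdot3l/D$. By Lemma 4.2, every allocation that is fair for $\mathbf d'$ has fair value at most $33l/D$. This is the instance for part 2.

*Metric-oblivious mechanisms.* Let $p$ be the output on these bids, in a fixed arrival order. Given users $u$ and $v$, place them on a line at distance $\mathbf d'(u,v)$. Place every other user at distance at least $1$ from all the rest. This Euclidean instance satisfies $f_l$, and the mechanism still outputs $p$. Hence $\mathrm{TV}(p_u,p_v)\le\mathbf d'(u,v)$. This holds for every pair, so $p$ has fair value at most $33l/D$.

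*History-oblivious mechanisms.* Given $u$ and $v$, put $x=\mathbf d'(u,v)$. Consider two instances on the line, one with users $(0,b_u)$ and $(x,b_v)$, and one with users $(0,b_v)$ and $(x,b_v)$. Both satisfy $f_l$. Fairness and the triangle inequality give
$$\mathrm{TV}\big(P(0,b_u),P(0,b_v)\big)\le2\,\mathbf d'(u,v).$$
Apply Lemma 4.2 to $p_u=P(0,b_u)$ with $\delta=6l/D$. Some $u$ then has $\sum_ip_u^ib_u^i\le57l/D$. The instance with the single user $(0,b_u)$ has fair value at most $57l/D$.

In every case, the fair value is at most $\min\{1,57l/D\}\le228\,\xi$. $\blacksquare$

**Proof of Proposition 5.2.** Let $\gamma=\lceil\ln k\rceil\le2\ln k$ and $\lambda=\min\{1,l/\gamma\}\ge\xi/2$. With probability $\lambda$, allocate in proportion to $(b_u^i)^\gamma$. Otherwise, and also when all bids are zero, allocate uniformly.

It is proved in [4, Section 4.3] that proportional allocation with a positive integer exponent $\gamma$ is fair whenever the bids satisfy $f_\gamma$. Equivalently, bid vectors within a coordinatewise factor $e^t$ receive allocations within total variation distance $\tanh(\gamma t/2)$.

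For users at distance $d<1$, take $e^t=f_l(d)$, so that $d=\tanh(lt/2)$. By concavity of $\tanh$ on $[0,\infty)$, their mixed allocations differ by at most
$$\lambda\tanh(\gamma t/2)\le\tanh(\lambda\gamma t/2)\le d .$$
For utility, the power mean inequality gives
$$\frac{\sum_i(b_u^i)^{\gamma+1}}{\sum_i(b_u^i)^\gamma}\ge\Big(\frac1k\sum_i(b_u^i)^\gamma\Big)^{1/\gamma}\ge k^{-1/\gamma}\max_ib_u^i\ge\frac1e\max_ib_u^i .$$
The fair value is therefore at least $\lambda/e\ge\xi/(2e)$. $\blacksquare$

## C Proofs for Section 6

**Proof of Corollary 6.1.** Add a category containing a highest bid on $u$ to the set $S_u$, and give probability $1/(C+1)$ to each category in the resulting set. This is the equal-spread rule of [4] with $\beta=1$. No user receives more than $1/(C+1)$ in any category, so nobody receives more than $u$ does on $S_u$.

Within each category, obtain the conditional allocations by running Mechanism 1 on all users, with $d_0=1/2$ and $\alpha=3^{1/l}$. A category with one advertiser simply selects that advertiser. By Theorem 4.4, these conditional allocations are fair, and for every user they earn $\Omega(\sqrt\xi)$ times the highest bid in the category. Applying this to the category containing the highest bid proves the claim. $\blacksquare$
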